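# DOES THE GATE SURVIVE? RETENTION WHEN THE CORRECTION IS LEARNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An input-dependent gate can protect pre-trained behavior during fine-tuning (FT) by applying a correction only where it is needed. The known guarantees for training such a gate on the FT loss, without pre-training (PT) data, assume that the correction is given. We ask whether retention lasts when the correction is learned along with the gate. In a linear prediction model, we first show that it cannot last if the bias of the sigmoid gate is trained. Under mild conditions, gradient flow eventually forgets exactly as much as full FT, from every initialization and for all learning rates. We then freeze the bias and study well-separated Gaussian populations. If the gate's learning rate is below an explicit threshold, the model learns the task and stays on a long plateau, where forgetting can be very small. It then loses its gate and converges to full FT, whatever the penalty on the gate. Above a second explicit threshold, a suitable penalty keeps forgetting small forever. The two thresholds coincide when the FT mean is an eigenvector of the FT covariance. Finally, a small weight decay on the correction restores lasting retention below the threshold.

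## 1 INTRODUCTION

Fine-tuning (FT) a model for a new task often damages abilities acquired in pre-training (PT). This happens under full FT and also under low-rank adaptation (LoRA) (Hu et al., 2021; Biderman et al., 2024). One remedy is to multiply the update by a gate that depends on the input. The DISeL method of Zindari et al. (2026) starts with nearly closed sigmoid gates. It trains the gate weights, the gate biases, and the update together, using FT data only.

Anonymous (2026) gives a theoretical account of this design. For separated Gaussian populations, gradient flow (GF) on the gate weights opens the gate on FT inputs and keeps it nearly closed on PT inputs at all times. That analysis freezes the bias and fixes the correction at its true value, so opening the gate is the only way to reduce the loss. A learned correction offers a second way: the gate can take the same small value everywhere while the correction grows to cancel it. The resulting predictor is that of full FT. This leads to our question: when gate and correction are trained together, does the gate keep its dependence on the input, and what decides this?

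We first consider a trainable bias. An exact identity for the sigmoid shows that any remaining FT error drives the bias upward, relative to the error in the correction (Proposition 1). As a result, every trajectory eventually forgets as much as full FT (Theorem 1). No Gaussian assumption is needed, and no amount of separation helps.

We next freeze the bias. Full FT is still the unique global optimum, and a strong penalty on the gate makes it attract every trajectory (Proposition 2). For weaker penalties, the outcome depends on how far the gate opens before the correction catches up. We compute this opening, and the forgetting that goes with it, for well-separated Gaussian populations (Proposition 3). If the gate learns too slowly, it later closes again and all protection is lost, although the FT loss remains small (Theorem 2). If it learns fast enough, retention is permanent (Theorem 3). The threshold is explicit, and it is sharp when the FT mean is an eigenvector of the FT covariance (Corollary 1). A small penalty on the correction removes it (Corollary 2).

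## 2 BACKGROUND AND PRELIMINARIES

We use the two-population regression model of Zindari et al. (2026) and Anonymous (2026). An input $x\in\mathbb R^{d_x}$ from $p_{\rm pt}$ has target $W_0x$, where $W_0$ is the pre-trained matrix. An input from $p_{\rm ft}$ has target $(W_0+M)x$, where $0\ne M\in\mathbb R^{d_y\times d_x}$. The predictor $W_0x+f(x)$ has losses

$$\mathcal L_{\rm ft}=\tfrac12\mathbb E_{p_{\rm ft}}\|f(x)-Mx\|_2^2,\qquad \mathcal L_{\rm pt}=\tfrac12\mathbb E_{p_{\rm pt}}\|f(x)\|_2^2 .$$

Expectations without a subscript are over $p_{\rm ft}$, and $\bar q=\mathbb E\|Mx\|_2^2$. We assume throughout that $p_{\rm ft}$ has finite fourth moments with $\mathbb E[xx^\top]\succ0$, and that $p_{\rm pt}$ has finite second moments. Full FT converges to $f(x)=Mx$. Whenever this causes some forgetting, we use it as the unit and define the *relative forgetting*

$$F=\frac{\mathbb E_{p_{\rm pt}}\|f(x)\|_2^2}{\mathbb E_{p_{\rm pt}}\|Mx\|_2^2}.$$

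Thus $F=0$ is perfect retention, and $F=1$ means that nothing was gained over full FT.

The learner does not know $M$. It fits the gated correction

$$f(x)=\sigma(w^\top x+b)\,\Delta x,\qquad \sigma(\tau)=\frac1{1+e^{-\tau}},$$

using the objective

$$\mathcal J=\mathcal L_{\rm ft}+\frac\lambda2\|w\|_2^2+\frac\gamma2\|\Delta\|_F^2,\qquad \lambda,\gamma\ge0 .$$

Training follows GF with separate learning rates:

$$\dot\Delta=-\nabla_\Delta\mathcal J,\qquad \dot w=-\eta\nabla_w\mathcal J,\qquad \dot b=-\eta_b\,\partial_b\mathcal J,\qquad \eta>0,\quad \eta_b\ge0. \tag{1}$$

The setting of Anonymous (2026) corresponds to freezing $\Delta=M$ and $b=-B$ for some $B>0$.

## 3 FORGETTING WITH A TRAINABLE BIAS

The objective is not convex, so one might hope that training stops at a local minimum where the gate still separates the populations. The following identity rules this out when the bias is trained and $\gamma=0$.

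**Proposition 1 (Bias identity).** *For all $(w,b,\Delta)$,*

$$\langle\nabla_\Delta\mathcal L_{\rm ft},\Delta-M\rangle_F-\partial_b\mathcal L_{\rm ft}=\mathbb E\big[\sigma(w^\top x+b)\,\|f(x)-Mx\|_2^2\big]. \tag{2}$$

*If $\gamma=0$ and $\eta_b>0$, the right-hand side is the time derivative of $b/\eta_b-\frac12\|\Delta-M\|_F^2$ along (1).*

We verify this in Appendix A.1. For $\gamma=0$, it implies that every stationary point fits the FT population exactly. It also bounds the bias from below, which lets us handle trajectories whose parameters diverge.

**Theorem 1 (A trainable bias leads to full forgetting).** *Let $\gamma=0$ and $\eta,\eta_b>0$. Assume one of the following:*

1. *$\lambda>0$;*
2. *$\lambda=0$, $\operatorname{rank}(M)\ge2$, $p_{\rm ft}$ has a positive continuous density, and $p_{\rm pt}$ has a density.*

*Then, from every initialization, $\mathcal L_{\rm ft}\to0$ and $\mathbb E_{p_{\rm pt}}\|f(x)-Mx\|_2^2\to0$. In particular, $F(t)\to1$.*

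Appendix A.2 contains the proof. The first case includes training on any finite sample that spans $\mathbb R^{d_x}$. The second shows that the effect is not caused by the penalty. The theorem gives no time scale, so a gate may still be useful over a limited training budget. That benefit depends on stopping early.

## 4 FLAT AND SATURATED GATES

From now on, the bias is frozen at $b=-B$ with $B>0$, and we write $g(a)=\sigma(a-B)$. We call

$$(w,\Delta)=\big(0,\;M/g(0)\big)$$

the *collapsed point*. Its gate takes the same small value on every input, but its predictor is $f(x)=Mx$.

**Proposition 2 (The collapsed point).** *Let $p_{\rm ft}=\mathcal N(\mu,\Sigma_{\rm ft})$ with $\Sigma_{\rm ft}\succ0$, and let $\gamma=0$. For every $\lambda\ge0$, the collapsed point is the unique global minimizer of $\mathcal J$. Moreover, there is a universal constant $C_0$ such that, if*

$$\lambda>C_0(1+B)\,\|\Sigma_{\rm ft}\|_{\rm op}\,\bar q, \tag{3}$$

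*then (1) converges to the collapsed point from every initialization and for every $\eta>0$.*

The proof appears in Appendix B.1. Relative to $\bar q$, the bound (3) does not grow with the FT mean. With a known correction, Theorem 3 of Anonymous (2026) uses penalties that exceed $\frac18\|\mu\|_2^2e^{-2B}\bar q$ in our normalization. Hence, for fixed $B$ and large enough separation, every penalty in that theorem's range causes full forgetting once the correction is learned.

An informal calculation explains why the mean loses its role. A learned correction can absorb the typical value of the gate, so the loss only sees how the gate *varies* over FT inputs. Suppose $\Sigma_{\rm ft}=I$ and $w$ is parallel to $\mu$, and put $a=\mu^\top w$. To leading order at large separation, the best $\Delta$ leaves the loss

$$\frac{\bar q}{2\|\mu\|_2^2}\,\psi(a)^2,\qquad \psi(a)=a\,(1-g(a)). \tag{4}$$

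This is small for a flat gate ($a$ near zero) and for a saturated gate ($a$ large). Only the saturated gate distinguishes FT inputs from centered PT inputs. Since $\psi'=(1-g)(1-ag)$, the two regimes are separated by a ridge at the unique solution of

$$a_c\,g(a_c)=1,\qquad\text{that is,}\qquad a_c=1+\mathsf W(e^{B-1}), \tag{5}$$

where $\mathsf W$ is the Lambert function. We now determine which side of this ridge training reaches, and prove that it stays there.

## 5 A THRESHOLD FOR LASTING RETENTION

Write the FT mean as $\rho u$ with $\|u\|_2=1$. We scale the inputs so that $u^\top\Sigma_{\rm ft}^{-1}u=1$, which changes only the units of time and of the penalties. Then $\rho$ is the Mahalanobis distance between the two means.

**Assumption 1.** The populations are $p_{\rm ft}=\mathcal N(\rho u,\Sigma_{\rm ft})$ and $p_{\rm pt}=\mathcal N(0,\Sigma_{\rm pt})$, and training starts at $\Delta(0)=0$. For some $K\ge1$ and $\theta\ge0$,

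$$K^{-1}I\preceq\Sigma_{\rm ft},\Sigma_{\rm pt}\preceq KI,\qquad \bar q\le K\|M\|_F^2,\qquad u^\top\Sigma_{\rm ft}u\le1+\theta .$$

The second condition says that $M$ is not concentrated on the mean direction. It holds if $Mu=0$. It also holds for a typical Gaussian matrix when $\rho^2=O(d_x)$, since $\|Mu\|_2^2/\|M\|_F^2$ then has mean $1/d_x$. The third condition always holds with $\theta=K-1$. It holds with $\theta=0$ exactly when $u$ is an eigenvector of $\Sigma_{\rm ft}$.

The results are expressed through

$$\kappa=\eta\rho^2\|M\|_F^2,\qquad \ell=\frac\lambda{\bar q},\qquad \beta=\frac{\gamma\rho^2\|M\|_F^2}{\bar q},\qquad \delta=\frac1\rho+\rho\|w(0)\|_2 .$$

The number $\kappa$ is the speed of the gate relative to the correction, and it does not depend on the units of $x$. Small $\delta$ means large separation and a small, possibly random, initialization.

Let $a=\rho u^\top w$ and define

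$$H(a)=\int_0^a\frac{d\tau}{1-g(\tau)}=a+e^{-B}(e^a-1).$$

While the task is being learned, the flow nearly conserves $H(a)/\kappa-\|\Delta\|_F^2/(2\|M\|_F^2)$. This quantity starts near zero, and learning ends near $\Delta=M/g(a)$. We therefore define $a_\kappa>0$, and a forgetting level $\phi$, by

$$2g(a_\kappa)^2H(a_\kappa)=\kappa,\qquad \phi(a)=\Big(\frac{g(0)}{g(a)}\Big)^2. \tag{6}$$

The solution $a_\kappa$ is unique and increases with $\kappa$. Throughout, $T=\log^2\rho$.

**Proposition 3 (Learning phase and plateau).** *Suppose Assumption 1 holds and $\ell,\beta\le L$. There are $c,C,\delta_0>0$, depending only on $(B,K,\kappa,L)$, such that for $\delta\le\delta_0$,*

$$\begin{aligned}
F(t)&\le10K^4\phi(a_\kappa) &&\text{for } 0\le t\le T,\\
\mathcal L_{\rm ft}(t)&\le C\bar q/\rho^2 &&\text{for all } t\ge T,\\
|F(t)-\phi(a_\kappa)|&\le C(\delta+t/\rho^2) &&\text{for } T\le t\le c\rho^2 .
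\end{aligned}$$

We prove this in Appendix C.1. The task is learned by time $T$, and forgetting then stays near $\phi(a_\kappa)$ for as long as $t\ll\rho^2$. A faster gate gives a lower plateau, because it leaves less for the correction to compensate. The plateau lies on the ridge (5) when $\kappa$ equals

$$\boxed{\;\kappa_c=\frac{2H(a_c)}{a_c^2}\;} \tag{7}$$

**Theorem 2 (Delayed collapse).** *Suppose Assumption 1 holds, $\gamma=0$, and $\kappa<\kappa_c$. There are $c,C,\delta_0>0$, depending only on $(B,K,\kappa)$, such that for $\delta\le\delta_0$ and every $\lambda\ge0$, the flow converges to the collapsed point. In particular, $F(t)\to1$. If $\ell\le C_0(1+B)K$, then also*

$$|F(t)-1|\le C\big(e^{-ct/\rho^2}+\rho^{-1/2}\big)\qquad\text{for all }t\ge T .$$

Appendix C.2 gives the proof. Combined with Proposition 3, the last bound shows that protection is lost on the time scale $\rho^2$, long after the task has been learned. The FT loss is negligible throughout this period and gives no warning.

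For the opposite behavior, we use a lower bound on the slow force that opens the gate. With $g=g(a)$, let

$$D(a)=(1-g)^2\Big[a(ag-1)-\frac\theta g\Big]+\beta\,\frac{1-g}{g^2}-\ell a . \tag{8}$$

The three terms come from the variation of the gate, the penalty on the correction, and the penalty on the gate.

**Theorem 3 (Lasting retention).** *Suppose Assumption 1 holds, $\ell>0$, and $D>0$ on $[a_\kappa,\bar a]$ for some $\bar a\ge a_\kappa$. There are $c,C,\delta_0>0$, depending only on $(B,K,\theta,\kappa,\ell,\beta,\bar a)$, such that for $\delta\le\delta_0$,*

$$\sup_{t\ge T}F(t)\le\phi(a_\kappa)+C\delta,\qquad \sup_{t\ge C\rho^2}F(t)\le\phi(\bar a)+C\delta .$$

*Moreover, $c\bar q/\rho^2\le\mathcal L_{\rm ft}(t)\le C\bar q/\rho^2$ for all $t\ge T$.*

To apply the theorem without a penalty on the correction, define $a_+$ and $\kappa_+(\theta)$ by

$$a_+g(a_+)=\frac{1+\sqrt{1+4\theta}}2,\qquad \kappa_+(\theta)=2g(a_+)^2H(a_+).$$

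Note that $\kappa_+(0)=\kappa_c$.

**Corollary 1 (Sharp threshold).** *Suppose Assumption 1 holds and $\gamma=0$. If $\kappa>\kappa_+(\theta)$, then for each sufficiently small $\ell>0$ there is $\delta_0>0$ such that $\delta\le\delta_0$ implies*

$$\sup_{t\ge T}F(t)\le\max\{B,2\}^2e^{-2B}.$$

*Hence, for $\theta=0$, the threshold $\kappa_c$ is sharp as $\delta\to0$. Below it, every $\lambda\ge0$ leads to $F(t)\to1$. Above it, some $\lambda>0$ keeps $F(t)$ exponentially small in $B$ forever.*

**Corollary 2 (Weight decay on the correction).** *If $\beta>(1+4\theta)/16$, then for every $\kappa>0$ and every $\bar a\ge a_\kappa$, the condition on $D$ in Theorem 3 holds for all sufficiently small $\ell>0$.*

Theorem 3 and both corollaries are proved in Appendix C.3. Formula (7) gives $\kappa_c\approx0.96$ for $B=3$ and $\kappa_c\approx0.25$ for $B=10$, and $\kappa_c\sim2/B$ as $B\to\infty$. For $B=10$ and $\theta=0$, two runs on either side of the threshold both reach a plateau near $\phi(a_c)\approx1.3\cdot10^{-7}$. The faster gate keeps its protection, while the slower one ends at $F=1$. The slower run also ends with strictly smaller FT loss, so selecting $\eta$ by final FT loss picks the run that forgets.

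Corollary 2 avoids this failure with a weight decay of order $\rho^{-2}$. Since $\bar a$ is arbitrary, the long-run bound on $F$ can be brought arbitrarily close to $g(0)^2\le e^{-2B}$. This is the forgetting caused by the true correction behind a closed gate.

The constants in this section do not depend on $d_x$ or $d_y$, but we have not made them explicit. The results fix $\kappa$ as the separation grows, and they do not cover a joint limit in which $\kappa$ diverges. For $\theta>0$, we leave the interval $[\kappa_c,\kappa_+(\theta)]$ open, although both endpoints are of order $1/B$. All our results concern one gate and an unfactorized correction trained by GF.

## 6 RELATED WORK

Zindari et al. (2026) train DISeL with a larger learning rate for the gates than for the low-rank factors. They describe smaller gate learning rates as favoring retention, because more gates stay closed. In our model, this order is reversed once training is long enough to fit the task. Anonymous (2026) proves retention at all times for a known correction and a frozen bias. We determine when that conclusion survives the removal of these restrictions.

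Sandbrink et al. (2024) find flexible and forgetful regimes in linear networks with jointly trained gates, and show that fast gates protect earlier knowledge. Their gates are scalars that do not depend on the input, and their tasks alternate during training. Our threshold concerns the loss of input dependence under a single task. Ben-Kish et al. (2026) stress that an objective on current data cannot see where a gate opens outside those data, and they fit the gate separately by density estimation. The study *When the Gate Does Not Gate* (2027) observes that a sigmoid gate and the projection it multiplies receive the same magnitude signal up to a factor $1-g$, which leaves a nearly flat direction. The same relation underlies our function $H$.

Our proofs adapt two known ideas. Rescaling symmetries give conservation laws for GF (Du et al., 2018; Kunin et al., 2021). Small perturbations produce a slow drift along a manifold of minimizers, as analyzed for gradient noise by Li et al. (2022), following Katzenberger (1991), and for weight decay by Boursier et al. (2025). Here the drift comes from the spread of the FT inputs and is present without noise in the updates or any penalty. We control it directly, for all time and uniformly in the dimension.

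## REFERENCES

Anonymous. Theory of adaptation and retention. Submission to ICLR 2027, 2026.

Assaf Ben-Kish, Akarsh Kumar, James Glass, and Raja Giryes. Local support learning. *arXiv:2610.02126*, 2026.

Dan Biderman et al. LoRA learns less and forgets less. *arXiv:2405.09673*, 2024.

Christer Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

Etienne Boursier, Scott Pesme, and Radu-Alexandru Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. In *NeurIPS*, 2025.

Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

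Edward J. Hu et al. LoRA: Low-rank adaptation of large language models. *arXiv:2106.09685*, 2021.

Gary S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19:1587–1628, 1991.

Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel Yamins, and Hidenori Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In *ICLR*, 2021.

Zhiyuan Li, Tianhao Wang, and Sanjeev Arora. What happens after SGD reaches zero loss? A mathematical framework. In *ICLR*, 2022.

Kai Sandbrink, Jan P. Bauer, Alexandra M. Proca, Andrew M. Saxe, Christopher Summerfield, and Ali Hummos. Flexible task abstractions emerge in linear networks with fast and bounded units. In *NeurIPS*, 2024.

*When the Gate Does Not Gate: Bounded Memory Injection with Normalized Direction for Vision-Language-Action Models.* arXiv:2612.46477, 2027.

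Ali Zindari, Xiaowen Jiang, Rotem Mulayoff, and Sebastian U. Stich. Learning when to adapt. *arXiv:2605.19028*, 2026.

# APPENDIX

## A MISSING PROOFS FROM SECTION 3

**Notation.** For random vectors, $\langle X,X'\rangle=\mathbb E[X^\top X']$ and $\|X\|^2=\langle X,X\rangle$. Euclidean and Frobenius norms keep their subscripts. The FT residual is $e=f(x)-Mx$.

Finite fourth moments make $\mathcal J$ twice continuously differentiable. Along (1),

$$-\dot{\mathcal J}=\|\dot\Delta\|_F^2+\eta\|\nabla_w\mathcal J\|_2^2+\eta_b(\partial_b\mathcal J)^2. \tag{9}$$

Since $\mathcal J\ge0$, the right-hand side is integrable in time. By Cauchy–Schwarz, the parameters move by $O(\sqrt t)$ up to time $t$, so the flow exists for all $t\ge0$. We also use LaSalle's principle: every limit point of a bounded trajectory is stationary for the trained parameters.

### A.1 Proof of Proposition 1

Write $s=\sigma(w^\top x+b)$, so that $f=s\Delta x$ and $\partial_bf=(1-s)f$. Then

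$$\langle\nabla_\Delta\mathcal L_{\rm ft},\Delta-M\rangle_F=\langle e,f-sMx\rangle,\qquad \partial_b\mathcal L_{\rm ft}=\langle e,f-sf\rangle .$$

The difference is $\langle e,s(f-Mx)\rangle=\mathbb E[s\|e\|_2^2]$, which is (2). Substituting (1) gives the last claim. □

### A.2 Proof of Theorem 1

We first bound the correction. We then find times along which the FT loss vanishes, and finally transfer the conclusion to the PT population.

**The correction is bounded.** By Proposition 1,

$$b(t)\ge b_{\min}:=b(0)-\tfrac{\eta_b}2\|\Delta(0)-M\|_F^2 .$$

In case 1, the penalty bounds $w$, so $s\ge\sigma(b_{\min}-C\|x\|_2)$ for a constant $C$. In case 2, $s\ge\sigma(b_{\min})$ on a half of the unit ball, where the density is bounded below. In both cases, $\mathbb E[s^2xx^\top]\succeq cI$ for some $c>0$ and all $t$. Thus $c\|\Delta\|_F^2\le\|f\|^2$, and $\|f\|$ is bounded because $\mathcal J$ is non-increasing.

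**The FT loss vanishes.** The function $\|\nabla\mathcal J\|_2^2$ is integrable in time, so there are $t_k\to\infty$ with $t_k\|\nabla\mathcal J(t_k)\|_2^2\to0$. We use a subscript $k$ for values at time $t_k$. Since $\|w_k\|_2=O(\sqrt{t_k})$ and $\Delta$ is bounded, (2) gives

$$(1+\|w_k\|_2)\,\mathbb E\big[s_k\|e_k\|_2^2\big]\to0. \tag{10}$$

After passing to a subsequence, $\Delta_k\to\Delta_\infty$ and one of the following holds:

- (a) $w_k$ converges, and $b_k$ converges in $[b_{\min},+\infty]$;
- (b) $\|w_k\|_2\to\infty$ and $b_k/\|w_k\|_2\to\infty$;
- (c) $\|w_k\|_2\to\infty$, $w_k/\|w_k\|_2\to n$, and $b_k/\|w_k\|_2\to\hat b\in[0,\infty)$.

Alternative (c) can only arise in case 2, and we now exclude it. Take orthogonal matrices $O_k\to I$ with $O_kn=w_k/\|w_k\|_2$. Substitute

$$x=O_k\Big(x'+\frac{\tau-b_k}{\|w_k\|_2}\,n\Big),\qquad x'\perp n,\quad\tau\in\mathbb R .$$

Then $s_k=\sigma(\tau)$ and $dx=dx'\,d\tau/\|w_k\|_2$. For fixed $(x',\tau)$, we have $x\to x'-\hat bn$. Fatou's lemma and (10) yield

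$$\int_{\mathbb R}\int_{n^\perp}\sigma(\tau)\,\big\|(\sigma(\tau)\Delta_\infty-M)(x'-\hat bn)\big\|_2^2\;p_{\rm ft}(x'-\hat bn)\,dx'\,d\tau=0 .$$

The integrand is continuous, so it vanishes identically. Varying $\tau$ shows that $M(x'-\hat bn)=0$ for all $x'\perp n$. This contradicts $\operatorname{rank}(M)\ge2$.

Under (a) or (b), $s_k$ converges pointwise to a strictly positive function $s_\infty$. Dominated convergence in (10) gives $s_\infty\Delta_\infty x=Mx$ almost surely, and a second application gives $\|e_k\|\to0$. Moreover,

$$\|\nabla_w\mathcal L_{\rm ft}\|_2\le\|e\|\,\|\Delta\|_F\,(\mathbb E\|x\|_2^4)^{1/2},$$

so $\lambda w_k=\nabla_w\mathcal J(t_k)-\nabla_w\mathcal L_{\rm ft}(t_k)\to0$. In both cases, therefore, $\mathcal J(t_k)\to0$. By monotonicity, $\mathcal J(t)\to0$.

**Transfer to the PT population.** In case 1, $w(t)\to0$. Since $|s-\sigma(b)|\le\min\{1,\|w\|_2\|x\|_2\}$ and $\Delta$ is bounded, $f(x)-\sigma(b)\Delta x\to0$ in $L^2$ under both populations. Under $p_{\rm ft}$, this forces $\sigma(b)\Delta\to M$. The claim under $p_{\rm pt}$ follows.

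In case 2, $p_{\rm pt}$ is absolutely continuous with respect to $p_{\rm ft}$. Hence $f(x)-Mx\to0$ in $p_{\rm pt}$-probability. The difference is dominated by a multiple of $\|x\|_2$, so it also tends to zero in $L^2(p_{\rm pt})$. □

## B MISSING PROOFS FROM SECTION 4

**Gaussian preliminaries.** A Gaussian vector $X$ with any mean satisfies $\mathbb E\|X\|_2^4\le3(\mathbb E\|X\|_2^2)^2$, by the scalar case and Minkowski's inequality. Hence, for every scalar random variable $\chi$,

$$\|\chi X\|\le3^{1/4}\|\chi\|_{L^4}\|X\|. \tag{11}$$

This is a variant of Lemma 7 in Anonymous (2026). We also need bounds on the relative change of the gate.

**Lemma 1 (Gate fluctuations).** *Let $r(a,z)=g(a+z)/g(a)$ and $g=g(a)$. For all real $a,z$,*

$$|r-1|,\;\;|\partial_zr-(1-g)|\;\le\;|z|e^{|z|},$$

$$|r-1-(1-g)z|,\;\;|\partial_ar+g(1-g)z|\;\le\;z^2e^{|z|}.$$

*Proof.* Write $g_+=g(a+z)$. Since $(\log g)'=1-g\in(0,1)$, we have $0<r\le e^{|z|}$. The derivatives $\partial_zr=r(1-g_+)$ and $\partial_z^2r=r(1-g_+)(1-2g_+)$ are therefore at most $e^{|z|}$ in absolute value. Taylor's theorem at $z=0$ gives the first three bounds. For the last, $\partial_ar=r(g-g_+)$, so

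$$\partial_ar+g(1-g)z=(r-1)(g-g_+)+\big(g+g'(a)z-g_+\big).$$

Now use $|g'|,|g''|\le1/4$. □

**Lemma 2 (Brascamp & Lieb, 1976; Borell, 1974).** *Let $\pi$ have density proportional to a log-concave function times the density of $\mathcal N(\mu,\Sigma)$. Then $\operatorname{Cov}_\pi(x)\preceq\Sigma$. Moreover, every real affine function $\chi$ satisfies $\mathbb E_\pi\chi^4\le C(\mathbb E_\pi\chi^2)^2$, with a universal constant $C$.*

### B.1 Proof of Proposition 2

The collapsed point has $\mathcal J=0$. Conversely, $\mathcal J=0$ implies $g(w^\top x)\Delta x=Mx$ for all $x$, by continuity. If $w\ne0$, choose $x$ with $w^\top x\ne0$ and $Mx\ne0$. Rescaling $x$ gives $g(\tau w^\top x)\Delta x=Mx$ for every $\tau\ne0$, which is impossible. Thus $w=0$ and $\Delta=M/g(0)$.

For the second claim, let $(w,\Delta)$ be stationary and set $\nu^2=w^\top\Sigma_{\rm ft}w$. In this proof, $C$ denotes universal constants. The matrix $\Delta$ solves a least-squares problem, so

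$$\langle e,f\rangle=0,\qquad \|e\|^2+\|f\|^2=\bar q .$$

Compare $\Delta$ with the candidate $M/g(\mu^\top w)$. With $r=r(\mu^\top w,\,w^\top(x-\mu))$, this gives $\|e\|\le\|(r-1)Mx\|$. For $\nu\le1$, Lemma 1 and (11) then imply

$$\|e\|\le C\nu\sqrt{\bar q}. \tag{12}$$

For $\nu>1$, (12) follows from $\|e\|^2\le\bar q$.

Let $\pi$ be proportional to $g(w^\top x)^2p_{\rm ft}(x)$, and let $m=\mathbb E_\pi[w^\top x]$. Lemma 2 applies because $\log g$ is concave. The function $\psi$ in (4) is $(2+B)$-Lipschitz, since

$$|\tau|\,g'(\tau)\le B/4+|\tau-B|e^{-|\tau-B|}\le B/4+1 .$$

Applying Cauchy–Schwarz and Lemma 2 to each coordinate of $\Delta x$ gives

$$\begin{aligned}
\big\|(\psi(w^\top x)-\psi(m))f\big\|^2&\le(2+B)^2\,\mathbb E[g(w^\top x)^2]\;\mathbb E_\pi\big[(w^\top x-m)^2\|\Delta x\|_2^2\big]\\
&\le C(1+B)^2\nu^2\|f\|^2 .
\end{aligned}$$

We combine this with $w^\top\nabla_w\mathcal J=0$, the identity $\langle e,f\rangle=0$, and (12):

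$$\lambda\|w\|_2^2=-\big\langle e,(\psi(w^\top x)-\psi(m))f\big\rangle\le C_0(1+B)\,\bar q\,\|\Sigma_{\rm ft}\|_{\rm op}\|w\|_2^2 .$$

Under (3), this forces $w=0$, and then $\Delta=M/g(0)$. Finally, $\lambda>0$ bounds $w(t)$, which bounds $\Delta(t)$ as in Appendix A.2. Every trajectory thus converges to the only stationary point. □

## C MISSING PROOFS FROM SECTION 5

**Normalization.** Divide $M$ and $\Delta$ by $\|M\|_F$, divide $\lambda$ by $\|M\|_F^2$, and multiply $\eta$ by $\|M\|_F^2$. This preserves the flow and the quantities $F,\kappa,\ell,\beta,\delta$, and $\mathcal L_{\rm ft}/\bar q$. We may therefore assume $\|M\|_F=1$, so that $K^{-1}\le\bar q\le K$.

Put $\varepsilon=1/\rho\le\delta$, $\Sigma=\Sigma_{\rm ft}$, and $x=\rho u+\xi$. As in Anonymous (2026), we split the gate weights along and across the mean:

$$v=\rho w=au+v_\perp,\qquad g=g(a),\qquad N=g\Delta,\qquad r=r(a,\varepsilon v^\top\xi).$$

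Then $\dot v=-\kappa\nabla_v\mathcal J$, $f=rNx$, and

$$e=(N-M)x+(r-1)Nx,\qquad \mathcal J=\tfrac12\|e\|^2+\tfrac12\varepsilon^2\bar q\big(\ell\|v\|_2^2+\beta\|\Delta\|_F^2\big). \tag{13}$$

We work in a region $\|v\|_2\le V$, where each proof fixes $V$ independently of $\delta$. The constants $c,C$ and those in $O(\cdot)$ depend only on $V$ and the parameters listed in the statement being proved. We always take $\delta$ small in terms of these constants.

Let $\Pi$ be the orthogonal projection in $L^2(p_{\rm ft})$ onto the linear maps $x\mapsto Ax$, and let $\Pi^\perp$ be its complement. The part of a gate fluctuation that no correction can absorb is described by the linear map

$$Y(p)=\bar q^{-1/2}\,\Pi^\perp\big[(p^\top\xi)Mx\big],\qquad p\in\mathbb R^{d_x}.$$

**Lemma 3 (Residual fluctuation).** *We have $c\|p\|_2\le\|Y(p)\|\le C\|p\|_2$. Moreover, for $\|v\|_2\le V$,*

$$g\|Y(v)\|^2-\langle Y(v),Y(u)\rangle\ge a(ag-1)-\theta/g-C\varepsilon. \tag{14}$$

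*Proof.* The upper bound follows from (11). For the lower bound, $(p^\top\xi)Mx$ differs by an affine function from $X=(p^\top\xi)M\xi-M\Sigma p$. The vector $X$ is orthogonal to all affine functions. By the Gaussian fourth-moment formula,

$$\bar q\|Y(p)\|^2\ge\|X\|^2=p^\top\Sigma p\,\operatorname{Tr}(M\Sigma M^\top)+\|M\Sigma p\|_2^2\ge\|p\|_2^2/K^2 .$$

For (14), let $\zeta=u^\top\Sigma^{-1}\xi$ and $\xi'=\xi-\zeta u$. Since $u^\top\Sigma^{-1}u=1$, the variable $\zeta$ is standard normal and independent of $\xi'$. Also $\operatorname{Var}(u^\top\xi')=u^\top\Sigma u-1\le\theta$.

Let $y=M(\rho u+\xi')$, so that $Mx=y+\zeta Mu$. We have $\|Mu\|_2\le\varepsilon\sqrt{\bar q}$ and $\|\zeta y\|^2=\|y\|^2=\bar q-\|Mu\|_2^2$. For every matrix $A$,

$$|\langle\zeta y,Ax\rangle|=|(\rho Mu)^\top Au|\le\sqrt{\bar q}\;\varepsilon\|Ax\|,$$

because $\|Ax\|\ge\rho\|Au\|_2$. Thus $\|\Pi(\zeta y)\|\le\varepsilon\sqrt{\bar q}$. Setting $Z(p)=\bar q^{-1/2}\Pi^\perp[(p^\top\xi')y]$, we obtain

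$$Y(p)=\bar q^{-1/2}(u^\top p)\,\zeta y+Z(p)+O(\varepsilon\|p\|_2)\quad\text{in }L^2 .$$

The vector $\zeta y$ is orthogonal to every function of $\xi'$. Together with the bound on $\Pi(\zeta y)$, this gives $|\langle\zeta y,Z(p)\rangle|\le C\varepsilon\|p\|_2$. The left-hand side of (14) therefore equals

$$ga^2-a+g\|Z(v)\|^2-\langle Z(v),Z(u)\rangle+O(\varepsilon).$$

Completing the square bounds the two terms in $Z$ from below by $-\|Z(u)\|^2/(4g)$. Finally, (11) gives $\|Z(u)\|^2\le3\theta$. □

Next, let $\Phi_p$ be the derivative of $\mathcal J$ when $v$ moves in direction $p$ and $N$ is held fixed. Since $\Delta=N/g$, the chain rule and (13) give two expressions for it:

$$\begin{aligned}
\Phi_p&=p^\top\nabla_v\mathcal J-(1-g)(u^\top p)\langle\nabla_\Delta\mathcal J,\Delta\rangle_F\\
&=\langle e,(\partial_pr)Nx\rangle+\varepsilon^2\bar q\big(\ell\,p^\top v-\beta(1-g)(u^\top p)\|\Delta\|_F^2\big).
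\end{aligned} \tag{15}$$

Define $\mathcal I=H(a)/\kappa-\frac12\|\Delta\|_F^2$. The first expression yields the exact equations

$$\dot{\mathcal I}=-\frac{\Phi_u}{1-g},\qquad p^\top\dot v_\perp=-\kappa\,\Phi_p\quad\text{for }p\perp u. \tag{16}$$

We compare $\Phi_p$ with the derivative of the potential

$$U(v)=\tfrac12(1-g)^2\|Y(v)\|^2+\tfrac\ell2\|v\|_2^2+\frac\beta{2g^2}.$$

With $\tilde p=p-g\,(u^\top p)\,v$, this derivative is

$$p^\top\nabla U=(1-g)^2\langle Y(v),Y(\tilde p)\rangle+\ell\,p^\top v-\beta(u^\top p)\frac{1-g}{g^2}. \tag{17}$$

**Lemma 4 (Force estimates).** *Suppose $\|v\|_2\le V$ and $\mathcal J\le\bar q$, and let $G=\nabla_\Delta\mathcal L_{\rm ft}$. Then:*

- *(a) $\|N\|_F\le3K$ and $\|(N-M)x\|\le\|e\|+C\varepsilon$.*
- *(b) $\|e\|\le C(\|G\|_F+\varepsilon)$.*
- *(c) $|\Phi_p|\le C\|p\|_2(\varepsilon\|e\|+\varepsilon^2)$.*
- *(d) If also $\mathcal J\le C_1\varepsilon^2$, then, with $C$ depending on $C_1$ as well,*

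$$\big|\Phi_p-\varepsilon^2\bar q\,p^\top\nabla U\big|\le C\|p\|_2\big(\varepsilon\|G\|_F+\varepsilon^3(\|v\|_2+\beta)\big).$$

*Proof.* We have $\partial_pr=(u^\top p)\partial_ar+\varepsilon(p^\top\xi)\partial_zr$. The variable $z=\varepsilon v^\top\xi$ is centered Gaussian with variance at most $K\varepsilon^2\|v\|_2^2$. Lemma 1 and Hölder's inequality give

$$\begin{gathered}
\|r-1-\varepsilon(1-g)v^\top\xi\|_{L^4}\le C\varepsilon^2\|v\|_2,\\
\|\partial_pr-\varepsilon(1-g)\tilde p^\top\xi\|_{L^4}\le C\varepsilon^2\|p\|_2 .
\end{gathered} \tag{18}$$

In particular, $\|r-1\|_{L^4}\le C\varepsilon\|v\|_2$ and $\|\partial_pr\|_{L^4}\le C\varepsilon\|p\|_2$. Below we repeatedly use (11), the bound $g\ge g(-V)$, and $\|A\|_F\le\sqrt K\|Ax\|$.

(a) Since $\|e\|\le\sqrt{2\bar q}$,

$$\|Nx\|\le\|f\|+\|(r-1)Nx\|\le(1+\sqrt2)\sqrt{\bar q}+C\varepsilon\|Nx\|.$$

Thus $\|Nx\|\le3\sqrt{\bar q}$, so $\|N\|_F\le3K$ and $\|\Delta\|_F\le C$. Also $\|(r-1)Nx\|\le C\varepsilon$, and (13) gives the second bound.

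(b) For every $A$, we have $\langle e,Ax\rangle=\langle G,A\rangle_F/g-\langle e,(r-1)Ax\rangle$. Taking the supremum over $\|Ax\|\le1$ yields

$$\|\Pi e\|\le C\big(\|G\|_F+\varepsilon\|v\|_2\|e\|\big). \tag{19}$$

By (13), $\Pi^\perp e=\Pi^\perp[(r-1)Nx]$, which has norm at most $C\varepsilon$. Adding the two bounds and using $\|e\|\le C$ proves (b).

(c) This follows from (15) and $\|(\partial_pr)Nx\|\le C\varepsilon\|p\|_2$.

(d) Now $\|e\|\le C\varepsilon$, so (a) gives $\|(N-M)x\|\le C\varepsilon$. Replacing $N$ by $M$ and using (18), we get

$$\begin{gathered}
\Pi^\perp e=\varepsilon\sqrt{\bar q}\,(1-g)Y(v)+O(\varepsilon^2\|v\|_2),\\
\Pi^\perp[(\partial_pr)Nx]=\varepsilon\sqrt{\bar q}\,(1-g)Y(\tilde p)+O(\varepsilon^2\|p\|_2).
\end{gathered} \tag{20}$$

Their inner product is $\varepsilon^2\bar q(1-g)^2\langle Y(v),Y(\tilde p)\rangle+O(\varepsilon^3\|v\|_2\|p\|_2)$. By (19), the remaining part satisfies

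$$|\langle\Pi e,(\partial_pr)Nx\rangle|\le C\|p\|_2\big(\varepsilon\|G\|_F+\varepsilon^3\|v\|_2\big).$$

Finally, $\|\Delta\|_F^2=g^{-2}+O(\varepsilon)$. Comparing (15) with (17) proves (d). □

We also need to express forgetting through the parameters. On PT inputs, $f(x)=g(0)\,r(0,w^\top x)\,\Delta x$, where $w^\top x$ is centered Gaussian with variance at most $KV^2\varepsilon^2$. Applying Lemma 1 and (11) under $p_{\rm pt}$ gives, for $\|v\|_2\le V$,

$$F=(1+O(\varepsilon))\;g(0)^2\,\frac{\operatorname{Tr}(\Delta\Sigma_{\rm pt}\Delta^\top)}{\operatorname{Tr}(M\Sigma_{\rm pt}M^\top)}. \tag{21}$$

### C.1 Proof of Proposition 3

We show that the objective falls quickly while $\mathcal I$ barely moves. These two facts locate the plateau.

#### C.1.1 Control the learning phase

Set $R_0=3K/g(-\kappa)$ and $V_0=2+\kappa(1+R_0^2/2)$. For small $\delta$, we have $\mathcal J(t)\le\mathcal J(0)\le\bar q$. Lemma 4 therefore applies with $V=V_0$ until $\|v\|_2$ first reaches $V_0$.

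During this period, $G=-\dot\Delta-\varepsilon^2\bar q\beta\Delta=-\dot\Delta+O(\varepsilon^2)$. Lemma 4(b) and (13) give $\mathcal J\le C(\|\dot\Delta\|_F^2+\varepsilon^2)$. By (9), $\dot{\mathcal J}\le-c\mathcal J+C\varepsilon^2$, and hence

$$\mathcal J(t)\le C(e^{-ct}+\varepsilon^2). \tag{22}$$

In particular, $\int_0^t\|e\|\le C(1+\varepsilon t)$. Integrating (16) with Lemma 4(c) gives

$$|\mathcal I(t)|+\|v_\perp(t)\|_2\le C(\delta+\varepsilon^2t). \tag{23}$$

Choose $c_1>0$ so that the right-hand side is at most one for $t\le c_1\rho^2$ and small $\delta$. At such times, $H(a)\ge\kappa\mathcal I\ge-\kappa$. Since $H(0)=0$ and $H'\ge1$, we get $a\ge-\kappa$. Lemma 4(a) then gives $\|\Delta\|_F\le R_0$, and so

$$|a|\le|H(a)|\le\kappa(1+R_0^2/2).$$

Thus $\|v\|_2\le V_0-1$, and the boundary is not reached. We conclude that (22) and (23) hold on all of $[0,c_1\rho^2]$.

For large $\rho$, the time $T=\log^2\rho$ lies in this interval and satisfies $e^{-cT}\le\varepsilon^2$ and $\varepsilon^2T\le\varepsilon$. By (9), there is a constant $C_1=C_1(B,K,\kappa,L)$ such that

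$$\sup_{t\ge T}\mathcal J(t)\le C_1\varepsilon^2,\qquad \int_T^\infty\|\dot\Delta\|_F^2\,dt\le C_1\varepsilon^2. \tag{24}$$

This proves the bound on $\mathcal L_{\rm ft}$.

#### C.1.2 Compute the forgetting

Let $t\le T$. If $a\ge a_\kappa$, Lemma 4(a) gives $\|\Delta\|_F\le3K/g(a_\kappa)$. If $a<a_\kappa$, then (23) and (6) give $\|\Delta\|_F^2\le g(a_\kappa)^{-2}+C\delta$, so the same bound holds. Substituting it into (21) yields $F\le10K^4\phi(a_\kappa)$.

For later times, define

$$h(a)=\frac{H(a)}\kappa-\frac1{2g(a)^2},\qquad\text{so that}\qquad (1-g)h'=\frac1\kappa+\frac{(1-g)^2}{g^2}\ge\frac1\kappa. \tag{25}$$

The function $h$ is an increasing bijection of $\mathbb R$ with a $\kappa$-Lipschitz inverse, and $h(a_\kappa)=0$. Put $\hat a=h^{-1}(\mathcal I)$.

Fix any $V$, and consider any $t\ge T$ with $\|v(t)\|_2\le V$. By (24) and Lemma 4(a), $\|N-M\|_F\le C\varepsilon$. Hence $\mathcal I=h(a)+O(\varepsilon)$. Using also (21),

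$$|a-\hat a|\le C\varepsilon,\qquad |F-\phi(a)|\le C\varepsilon. \tag{26}$$

For $T\le t\le c_1\rho^2$, (23) gives $|\hat a-a_\kappa|\le C(\delta+\varepsilon^2t)$. Together with (26), this proves the last claim. □

We record one more consequence for the next two proofs. Let $E(t)=\varepsilon^{-1}\|\dot\Delta(t)\|_F^2$, and note that $\varepsilon\|\dot\Delta\|_F\le\varepsilon^3+E$. By Lemma 4(d) and (24), whenever $t\ge T$ and $\|v\|_2\le V$,

$$\big|\Phi_p-\varepsilon^2\bar q\,p^\top\nabla U\big|\le C\|p\|_2\big(\varepsilon^3+E(t)\big),\qquad \int_T^\infty E(t)\,dt\le C_1\varepsilon. \tag{27}$$

### C.2 Proof of Theorem 2

If $\ell>C_0(1+B)K$, the result follows from Proposition 2. We may therefore apply Appendix C.1 with $L=C_0(1+B)K$ and $\beta=0$.

#### C.2.1 Keep the trajectory below the ridge

Define

$$\Psi(\alpha)=\int_0^\alpha\tau\,(1-g(\tau))\,h'(\tau)\,d\tau,\qquad \Lambda=\Psi(\hat a)+\frac{\|v_\perp\|_2^2}{2\kappa}.$$

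By (25), $\Psi(\alpha)\ge\alpha^2/(2\kappa)$ for all $\alpha$. Also $\Psi$ is strictly increasing on $[0,\infty)$, and $\Psi(\alpha)\le C\alpha^2$ on bounded sets.

Since $\kappa<\kappa_c$, we can fix $a'\in(a_\kappa,a_c)$. By (23), $\Lambda(T)\le\Psi(a_\kappa)+C\delta<\Psi(a')$. Set $V=V_0+\sqrt{2\kappa\Psi(a')}$. Let $T'$ be the first time after $T$ at which $\Lambda=\Psi(a')$ or $\|v\|_2=V$, with $T'=\infty$ if there is none.

Between $T$ and $T'$, (26) gives

$$a\le a'+C\varepsilon,\qquad \|v\|_2\le\sqrt{2\kappa\Lambda}+C\varepsilon<V,\qquad \Lambda\le C(\|v\|_2^2+\varepsilon^2). \tag{28}$$

The function $ag(a)$ is negative for $a<0$ and increasing for $a>0$. The first bound in (28) therefore implies $1-ag\ge c$. Taking $p=v$ in (17) and using Lemma 3, we obtain

$$v^\top\nabla U=(1-g)^2(1-ag)\|Y(v)\|^2+\ell\|v\|_2^2\ge c\|v\|_2^2. \tag{29}$$

The function $\Lambda$ was chosen so that its derivative sees this radial direction. Indeed, (16) and the linearity of $\Phi_p$ in $p$ give

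$$\dot\Lambda=-\Phi_p,\qquad p=\hat a\,\frac{1-g(\hat a)}{1-g(a)}\,u+v_\perp=v+O(\varepsilon).$$

Since $\nabla U$ is bounded on the region, (27), (28), and (29) yield

$$\dot\Lambda\le-c\varepsilon^2\Lambda+C\varepsilon^3+CE(t).$$

Grönwall's inequality and the integral bound in (27) now give

$$\Lambda(t)\le\Lambda(T)\,e^{-c\varepsilon^2(t-T)}+C\varepsilon. \tag{30}$$

For small $\delta$, the right-hand side is strictly below $\Psi(a')$. Together with (28), this shows that $T'=\infty$.

Finally, $|\phi(a)-1|\le C|a|$ on the region, and $\varepsilon^2T\le1$. The stated bound on $|F(t)-1|$ follows from (26), (28), and (30).

#### C.2.2 Identify the limit

The trajectory is bounded, so each of its limit points is stationary. At such a point, $G=0$ and $\Phi_v=0$. By continuity, the point also satisfies $\|v\|_2\le V$, $\mathcal J\le C_1\varepsilon^2$, and (29). Lemma 4(d), with $p=v$ and $\beta=0$, gives

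$$c\,\varepsilon^2\|v\|_2^2\le C\varepsilon^3\|v\|_2^2 .$$

For small $\varepsilon$, this forces $v=0$. Then $G=0$ implies $\Delta=M/g(0)$. The collapsed point is the only limit point, so the flow converges to it. □

### C.3 Proof of Theorem 3 and its corollaries

**Proof of Theorem 3.** Apply Appendix C.1 with $L=\max\{\ell,\beta\}$. By (13) and (24), for all $t\ge T$,

$$\|v(t)\|_2\le V:=\sqrt{2KC_1/\ell}.$$

Thus (26) and (27) hold at all these times. Taking $p=u$ in (17) and using (14) gives

$$-u^\top\nabla U\ge D(a)-C\varepsilon .$$

This bound holds whatever the value of $v_\perp$ in the region.

By continuity, $D\ge c$ on $[a_\kappa-2\alpha,\bar a+\alpha]$ for some $\alpha>0$. Hence (16), (26), and (27) imply

$$\dot{\mathcal I}\ge c\varepsilon^2-CE(t)\qquad\text{whenever }\hat a\in[a_\kappa-\alpha,\bar a]. \tag{31}$$

By (23), $|\mathcal I(T)|\le C\delta$, so $\hat a(T)>a_\kappa-\alpha$. Let $T'$ be the first later time at which $\hat a=a_\kappa-\alpha$, with $T'=\infty$ if there is none. We claim that every finite $t\in[T,T']$ satisfies

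$$\mathcal I(t)\ge\min\big\{h(\bar a),\;\mathcal I(T)+c\varepsilon^2(t-T)\big\}-C\varepsilon. \tag{32}$$

This is immediate if $\mathcal I(t)\ge h(\bar a)$. Otherwise, integrate (31) from the last time in $[T,t]$ at which $\mathcal I\ge h(\bar a)$, or from $T$ if there is no such time. The integral of $E$ is at most $C_1\varepsilon$, which gives (32).

Since $h(\bar a)\ge0$, (32) yields $\mathcal I(t)\ge-C\delta$, and so $\hat a(t)\ge a_\kappa-C\delta$. For small $\delta$, this shows that $T'=\infty$. For $t\ge C\rho^2$, the minimum in (32) equals $h(\bar a)$, and then $\hat a(t)\ge\bar a-C\varepsilon$. Both bounds on $F$ follow from (26), because $\phi$ is decreasing and Lipschitz on bounded sets.

The upper bound on $\mathcal L_{\rm ft}$ is (24). For the lower bound, $\|v\|_2\ge a\ge a_\kappa/2$ for small $\delta$. Hence (20) and Lemma 3 give $\|e\|\ge\|\Pi^\perp e\|\ge c\varepsilon$. □

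**Proof of Corollary 1.** If $\kappa>\kappa_+(\theta)$, then $a_\kappa>a_+\ge a_c$, so $ag(ag-1)>\theta$ at $a=a_\kappa$. By (8), $D(a_\kappa)>0$ for all sufficiently small $\ell>0$. Theorem 3 therefore applies with $\bar a=a_\kappa$.

At $a=\max\{B,2\}$ we have $ag(a)\ge1$, so $a_c\le\max\{B,2\}$. Consequently,

$$\phi(a_\kappa)<\phi(a_c)=a_c^2\,g(0)^2\le\max\{B,2\}^2e^{-2B}.$$

The strict inequality absorbs the term $C\delta$ when $\delta$ is small. The statement below the threshold is Theorem 2. □

**Proof of Corollary 2.** For every $a$, we have $a(ag-1)\ge-1/(4g)$ and $g(1-g)\le1/4$. Substituting these into (8) gives

$$D(a)\ge\frac{1-g}{g^2}\Big(\beta-\frac{1+4\theta}{16}\Big)-\ell a .$$

The first term has a positive minimum on $[a_\kappa,\bar a]$. Hence $D>0$ on this interval once $\ell$ is small enough. □
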